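# A short proof of consistency for drift estimation from moving averages of multiscale data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorem 3.1 of Garegnani's *Caltech notes* asserts that the maximum likelihood estimator, evaluated on a moving average of a one-dimensional multiscale Langevin diffusion, converges to the homogenized drift coefficient. We show that this statement is false: for stationary data and a dissipative potential of polynomial growth, the limit is zero. In the same setting we prove the corrected statement, in which the stochastic integral is taken against the raw data, on the whole range of parameters of the notes and beyond, with a rate. The argument rests on one explicit corrector and one integration by parts. It also gives the published theorem of Garegnani and Zanoni for several coefficients, provided the limiting matrix has a uniformly bounded inverse, which we verify for short windows.

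**AMS subject classifications.** 60J60, 62F12, 62M05.

**Keywords.** Multiscale diffusion, homogenization, drift estimation, moving average.

## 1 Introduction

Let $\alpha,\sigma>0$ and $\varepsilon\in(0,1]$, and let the data $X=X^\varepsilon$ solve

$$
\mathrm dX_t=-\alpha V_0'(X_t)\,\mathrm dt-\frac1\varepsilon V_1'\Big(\frac{X_t}{\varepsilon}\Big)\mathrm dt+\sqrt{2\sigma}\,\mathrm dW_t, \tag{1.1}
$$

with $W$ a real Brownian motion and $V_1$ a potential of period $L$. The homogenized equation has drift $-AV_0'$, where (see [1, Section 2] or [4, Equation (5.1)])

$$
A=K\alpha,\qquad K=L^2\Big(\int_0^Le^{-V_1(y)/\sigma}\,\mathrm dy\int_0^Le^{V_1(y)/\sigma}\,\mathrm dy\Big)^{-1}. \tag{1.2}
$$

For a window $\Delta>0$, the moving average of the data is

$$
Z_0=X_0,\qquad Z_t=\frac1{t\wedge\Delta}\int_{(t-\Delta)^+}^tX_s\,\mathrm ds,\quad t>0. \tag{1.3}
$$

We compare two estimators of $A$, which differ only in the integrator:

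$$
\widehat A_{T,\Delta}=-\frac{\int_0^TV_0'(Z_t)\,\mathrm dZ_t}{\int_0^TV_0'(Z_t)^2\,\mathrm dt},\qquad
\widetilde A_{T,\Delta}=-\frac{\int_0^TV_0'(Z_t)\,\mathrm dX_t}{\int_0^TV_0'(Z_t)^2\,\mathrm dt}. \tag{1.4}
$$

According to [4, Theorem 3.1], $\widehat A_{T,\Delta}\to A$ in law if $\Delta=\varepsilon^\zeta$ and $T=\varepsilon^{-\gamma}$, with $\zeta\in(0,1)$ and $\gamma>\zeta$. The hypotheses on the potentials are left blank there, and the argument is carried out at stationarity. We adopt the dissipative setting of [1, 5, 8], which includes the Ornstein–Uhlenbeck example of [4].

**In this setting the statement is false, so it cannot be proved as written.** The path $Z$ is absolutely continuous, and the numerator of $\widehat A_{T,\Delta}$ is the boundary term $V_0(Z_T)-V_0(Z_0)$. We prove instead that $\widehat A_{T,\Delta}\to0$ and $\widetilde A_{T,\Delta}\to A$ in probability, for all $\zeta\in(0,2)$ and $\gamma>0$.

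Both the obstruction and the remedy of keeping $\mathrm dX_t$ were pointed out, for an exponential filter, by Abdulle, Garegnani, Pavliotis, Stuart and Zanoni [1, Remark 3.7]. The closest valid result for moving averages is due to Garegnani and Zanoni [5, Theorem 2.4], who let first $T\to\infty$ and then $\varepsilon\to0$. The analysis in [1] studies the stationary Fokker–Planck equation of the pair $(X,Z)$. It then treats fixed widths through convergence of the invariant measure, and vanishing widths through estimates from [8]. In [5] these techniques are carried over to a system of stochastic delay equations.

Our contribution is a proof that needs none of these tools, nor the homogenization theorem. A single inequality, Lemma 2.3, serves for fixed and vanishing windows, for joint and iterated limits, and for continuous and discrete data. Its ingredients are classical: correctors come from homogenization theory [2, 8], and the time reversal in Lemma 2.1 is the device of Lyons and Zheng [6]. Estimation of the diffusion coefficient is not treated.

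## 2 Convergence analysis

**Assumption 1.** The potentials and the initial condition satisfy:

(i) (periodicity) $V_1\in\mathcal C^2(\mathbb R)$ has period $L$;

(ii) (dissipativity) $V_0\in\mathcal C^2(\mathbb R)$, $V_0''$ is polynomially bounded, and $xV_0'(x)\ge c_1x^2-c_2$ for some $c_1,c_2>0$;

(iii) (stationarity) $X_0$ is independent of $W$ and has law $\mu^\varepsilon(\mathrm dx)\propto e^{-(\alpha V_0(x)+V_1(x/\varepsilon))/\sigma}\,\mathrm dx$.

Unlike [1, 5], we do not require $V_0'$ to be Lipschitz. We take for granted one textbook fact on gradient diffusions (see, e.g., [7, Chapter 4]). For each fixed $\varepsilon$, equation (1.1) has a unique global solution, which is stationary, ergodic and reversible. Reversibility means that $(X_r)_{s\le r\le t}$ and $(X_{s+t-r})_{s\le r\le t}$ have the same law.

We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$, $1\le p<\infty$, and $\langle F\rangle=T^{-1}\int_0^TF_t\,\mathrm dt$, with $T\ge1$. Constants $C,c>0$ never depend on $\varepsilon$, $\Delta$, $T$ or $t$. Since $V_1$ is bounded, the density of $\mu^\varepsilon$ lies between $c\,e^{-\alpha V_0/\sigma}$ and $Ce^{-\alpha V_0/\sigma}$. Hence (ii) gives

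$$
\|X_t\|_p\le C\qquad\text{for every }p. \tag{2.1}
$$

We denote by $\mathcal O(\varepsilon)$ any function of $x$ bounded in absolute value by $C\varepsilon(1+|x|)^q$ for a fixed $q$. By (2.1), such a function evaluated at $X_t$ has $L^p$ norm at most $C\varepsilon$.

The first lemma shows that the singular drift does not enlarge the increments.

**Lemma 2.1.** *Under Assumption 1, $\|X_t-X_s\|_p\le C|t-s|^{1/2}$ for every $p$.*

*Proof.* Let $s<t$ and $B=\int_s^t\big(\alpha V_0'(X_r)+\varepsilon^{-1}V_1'(X_r/\varepsilon)\big)\mathrm dr$, so that

$$
B+(X_t-X_s)=\sqrt{2\sigma}\,(W_t-W_s).
$$

Reversing the path on $[s,t]$ preserves $B$ and changes the sign of $X_t-X_s$. Thus $B-(X_t-X_s)$ has the same Gaussian law. Subtracting the two variables gives $\|X_t-X_s\|_p\le\sqrt{2\sigma}\,\|W_t-W_s\|_p$. □

Next we construct a function close to the identity whose drift is close to the homogenized one. Let $\mathcal L=\sigma\partial_x^2-\big(\alpha V_0'(x)+\varepsilon^{-1}V_1'(x/\varepsilon)\big)\partial_x$ be the generator of (1.1), and let

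$$
g(y)=\frac{L\,e^{V_1(y)/\sigma}}{\int_0^Le^{V_1(z)/\sigma}\,\mathrm dz}.
$$

**Lemma 2.2.** *Under Assumption 1, there is $u=u^\varepsilon\in\mathcal C^2(\mathbb R)$ such that*

$$
u(x)=x+\mathcal O(\varepsilon),\qquad u'(x)=g(x/\varepsilon)+\mathcal O(\varepsilon),\qquad \mathcal Lu(x)=-AV_0'(x)+\mathcal O(\varepsilon). \tag{2.2}
$$

*Proof.* By (1.2), both $g$ and $K/g$ have mean one over a period. Therefore $\Phi(y)=\int_0^y(g-1)$ and $\Psi(y)=\int_0^y(1-K/g)$ are bounded. Put $b=\alpha V_0'$ and define $u$ by

$$
u(0)=0,\qquad u'=g\,w,\qquad w=1+\frac\varepsilon\sigma\,b\,\Psi,
$$

where $g$ and $\Psi$ are evaluated at $x/\varepsilon$. Then $u'=g+\mathcal O(\varepsilon)$, and integration gives $u=x+\varepsilon\Phi(x/\varepsilon)+\mathcal O(\varepsilon)$. Since $\sigma g'=V_1'g$, the terms of order $1/\varepsilon$ in $\mathcal Lu$ cancel, and

$$
\mathcal Lu=g\,(\sigma w'-bw)=g\Big(b\Big(1-\frac Kg\Big)+\varepsilon b'\Psi-b-\frac\varepsilon\sigma b^2\Psi\Big)=-Kb+\varepsilon\,g\Psi\Big(b'-\frac{b^2}\sigma\Big).
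$$

As $Kb=AV_0'$, this is the last claim. □

For a process $F$ on $[0,T]$, let $\mathcal V(F)=\sup\sum_k\|F_{t_k}-F_{t_{k-1}}\|_2$, the supremum being over deterministic partitions. We can now state the key estimate.

**Lemma 2.3.** *Under Assumption 1, let $F$ be adapted, with right-continuous paths of bounded variation. Then*

$$
\Big\|\frac1T\int_0^TF_t\,\mathrm dX_t+A\,\langle F\,V_0'(X)\rangle\Big\|_1\le C\big(T^{-1/2}+\varepsilon\big)\sup_{t\le T}\|F_t\|_4+\frac{C\varepsilon}T\,\mathcal V(F). \tag{2.3}
$$

*Proof.* Set $\chi(x)=u(x)-x$ and $\rho=\mathcal Lu+AV_0'$, both of which are $\mathcal O(\varepsilon)$. Itô's formula for $u(X_t)$ reads

$$
\mathrm dX_t+AV_0'(X_t)\,\mathrm dt=\rho(X_t)\,\mathrm dt+\sqrt{2\sigma}\,u'(X_t)\,\mathrm dW_t-\mathrm d\chi(X_t).
$$

We multiply by $F_t$ and integrate the last term by parts. No bracket appears, because $\chi(X)$ is continuous and $F$ has bounded variation. Hence $T$ times the variable in (2.3) equals

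$$
\int_0^TF_t\,\rho(X_t)\,\mathrm dt+\sqrt{2\sigma}\int_0^TF_t\,u'(X_t)\,\mathrm dW_t-\Big[F_t\,\chi(X_t)\Big]_0^T+\int_{(0,T]}\chi(X_t)\,\mathrm dF_t.
$$

Let $m=\sup_t\|F_t\|_4$. By the Cauchy–Schwarz inequality and the Itô isometry, the first three terms have $L^1$ norms at most $Cm\varepsilon T$, $CmT^{1/2}$ and $Cm\varepsilon$. The fourth is a pathwise limit of sums $\sum_k\chi(X_{t_k})(F_{t_k}-F_{t_{k-1}})$, each of $L^1$ norm at most $C\varepsilon\,\mathcal V(F)$. Fatou's lemma concludes the proof. □

## 3 Point estimates from continuous data

In this section we apply Lemma 2.3 to the moving average, first in the joint limit of [4] and then in the iterated limit of [5].

### 3.1 Drift coefficient

We write $\xi_\varepsilon=O_{\mathbb P}(a_\varepsilon)$ if $\lim_{R\to\infty}\limsup_{\varepsilon\to0}\mathbb P(|\xi_\varepsilon|>Ra_\varepsilon)=0$. A quotient with zero denominator counts as infinite. Our main result is the following.

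**Theorem 3.1.** *Under Assumption 1, let $\Delta\to0$ and $T\to\infty$ as $\varepsilon\to0$. Then*

$$
\widehat A_{T,\Delta}=O_{\mathbb P}(T^{-1}), \tag{3.1}
$$

$$
\widetilde A_{T,\Delta}=A+O_{\mathbb P}\big(T^{-1/2}+\Delta^{1/2}+\varepsilon\Delta^{-1/2}\big). \tag{3.2}
$$

*In particular, if $\Delta=\varepsilon^\zeta$ with $\zeta\in(0,2)$ and $T=\varepsilon^{-\gamma}$ with $\gamma>0$, then $\widehat A_{T,\Delta}\to0\ne A$ and $\widetilde A_{T,\Delta}\to A$, in probability and in law.*

Two short lemmas are needed. The first controls the moving average.

**Lemma 3.2.** *Under Assumption 1, let $f\in\mathcal C^1(\mathbb R)$ have a polynomially bounded derivative. For every $\Delta>0$ the paths of $Z$ are almost surely absolutely continuous, and for every $p$*

$$
\|f(Z_t)\|_p\le C,\qquad\|f(Z_t)-f(X_t)\|_p\le C\Delta^{1/2},\qquad\mathcal V(f(Z))\le C\big(T\Delta^{-1/2}+T^{1/2}\big). \tag{3.3}
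$$

*Proof.* Averaging (2.1) and Lemma 2.1 over the window gives $\|Z_t\|_p\le C$ and $\|Z_t-X_t\|_p\le C(t\wedge\Delta)^{1/2}$. The first two bounds follow by the mean value theorem and Hölder's inequality. Moreover,

$$
\dot Z_t=\frac{X_t-Z_t}t\quad(0<t<\Delta),\qquad \dot Z_t=\frac{X_t-X_{t-\Delta}}\Delta\quad(t>\Delta),
$$

so that $\|\dot Z_t\|_p\le C(t^{-1/2}+\Delta^{-1/2})$. This is integrable on $[0,T]$, so the continuous path $Z$ is almost surely absolutely continuous. Finally, $\mathcal V(f(Z))\le\int_0^T\|f'(Z_t)\|_4\|\dot Z_t\|_4\,\mathrm dt$, which gives the third bound. □

Since $\varepsilon$ and $T$ vary together, the ordinary ergodic theorem does not apply to the denominator (see [3] for ergodic theorems in this regime). A lower bound is enough, however, and the classical virial argument provides it.

**Lemma 3.3.** *Under Assumption 1, if $T\to\infty$ as $\varepsilon\to0$, then $\langle V_0'(X)^2\rangle^{-1}=O_{\mathbb P}(1)$.*

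*Proof.* By (2.2),

$$
\mathcal L(u^2/2)=u\,\mathcal Lu+\sigma(u')^2=-AxV_0'(x)+\sigma g(x/\varepsilon)^2+\mathcal O(\varepsilon).
$$

By Itô's formula, the time average of this function along $X$ is

$$
\frac{u(X_T)^2-u(X_0)^2}{2T}-\frac{\sqrt{2\sigma}}T\int_0^T(uu')(X_t)\,\mathrm dW_t,
$$

whose $L^2$ norm is at most $CT^{-1/2}$. Thus $A\langle XV_0'(X)\rangle-\sigma\langle g(X/\varepsilon)^2\rangle\to0$ in $L^2$. With $\kappa=\sigma\min g^2/(2A)>0$, the event $\langle XV_0'(X)\rangle\ge\kappa$ therefore has probability tending to one. On this event the Cauchy–Schwarz inequality gives $\langle V_0'(X)^2\rangle^{-1}\le\kappa^{-2}\langle X^2\rangle$, and the right-hand side has bounded expectation by (2.1). □

*Proof of Theorem 3.1.* Let $D=\langle V_0'(Z)^2\rangle$. By (3.3),

$$
\big\|D-\langle V_0'(X)^2\rangle\big\|_1+\big\|D-\langle V_0'(Z)V_0'(X)\rangle\big\|_1\le C\Delta^{1/2}. \tag{3.4}
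$$

Since $\Delta\to0$, Lemma 3.3 yields $D^{-1}=O_{\mathbb P}(1)$. The chain rule gives

$$
D\,\widehat A_{T,\Delta}=\frac{V_0(Z_0)-V_0(Z_T)}T,
$$

whose $L^1$ norm is at most $C/T$. This proves (3.1). Next, Lemma 2.3 with $F=V_0'(Z)$, together with (3.3) and (3.4), gives

$$
\big\|D\,(A-\widetilde A_{T,\Delta})\big\|_1=\Big\|\frac1T\int_0^TV_0'(Z_t)\,\mathrm dX_t+AD\Big\|_1\le C\big(T^{-1/2}+\Delta^{1/2}+\varepsilon\Delta^{-1/2}\big).
$$

This proves (3.2). □

*Remark 1.* The argument of [4] breaks down at its Equation (3.31). There a martingale central limit theorem is applied to $\int_\Delta^TV_0'(Z_t)J_t\,\mathrm dt$, where $J_t$ is a stochastic integral over $[t-\Delta,t]$. But $Z_t$ depends on the noise in that same interval, so the integrand need not be centered.

*Remark 2.* One may also keep $\mathrm dZ_t$ and delay the integrand by one window. Precisely, (3.2) remains true if the numerator of $\widetilde A_{T,\Delta}$ is replaced by $\int_\Delta^TV_0'(Z_{t-\Delta})\,\mathrm dZ_t$.

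To see this, let $G_s=V_0'(Z_s)$ on $[0,T-\Delta]$ and $G_s=0$ elsewhere, and let $F_t=\Delta^{-1}\int_{t-\Delta}^tG_s\,\mathrm ds$. The process $F$ is adapted, with $F_0=F_T=0$ and $\dot F_t=(G_t-G_{t-\Delta})/\Delta$. Hence

$$
\int_0^TF_t\,\mathrm dX_t=-\int_0^TX_t\dot F_t\,\mathrm dt=\int_\Delta^TV_0'(Z_{t-\Delta})\,\mathrm dZ_t.
$$

For all $t$ we have $\|F_t\|_4\le C$ and $\|\dot F_t\|_2\le C/\Delta$. For $t\in[\Delta,T-\Delta]$, Lemmas 2.1 and 3.2 give $\|F_t-V_0'(X_t)\|_2\le C\Delta^{1/2}$ and $\|\dot F_t\|_2\le C\Delta^{-1/2}$. Therefore $\mathcal V(F)\le CT\Delta^{-1/2}$ and $\|D-\langle FV_0'(X)\rangle\|_1\le C\Delta^{1/2}$, and Lemma 2.3 applies as before.

### 3.2 Several drift coefficients

Let now $\alpha V_0=\theta\cdot U$, where $\theta\in\mathbb R^d$ is unknown and $U\in\mathcal C^2(\mathbb R;\mathbb R^d)$ has a polynomially bounded second derivative. The homogenized coefficient is $K\theta$. The estimator of [5] is $-M_T^{-1}v_T$, where

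$$
M_T=\big\langle U'(Z)\,U'(X)^\top\big\rangle,\qquad v_T=\frac1T\int_0^TU'(Z_t)\,\mathrm dX_t.
$$

**Theorem 3.4.** *Under Assumption 1(i)–(ii), for any initial law and any $\Delta>0$, the pair $(M_T,v_T)$ converges almost surely as $T\to\infty$ to a deterministic pair $(M,v)$ satisfying*

$$
|v+KM\theta|\le C\varepsilon\big(1+\Delta^{-1/2}\big). \tag{3.5}
$$

*Consequently, if $\varepsilon^2/\Delta\to0$, and if $M^{-1}$ exists and stays bounded as $\varepsilon\to0$, then*

$$
\lim_{\varepsilon\to0}\lim_{T\to\infty}\big(-M_T^{-1}v_T\big)=K\theta,\qquad\text{a.s.} \tag{3.6}
$$

*The condition on $M$ holds whenever the components of $U'$ are linearly independent and $\Delta\le\Delta_0$, for some $\Delta_0>0$ independent of $\varepsilon$.*

*Proof.* Limits as $T\to\infty$ depend only on the path after time $1$, and the law of $X_1$ is absolutely continuous with respect to $\mu^\varepsilon$. We may thus assume stationarity.

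For $t\ge\Delta$, the pair $(X_t,Z_t)$ is a fixed functional of the shifted path of $X$. Birkhoff's theorem gives $M_T\to M=\mathbb E[U'(Z_\Delta)U'(X_\Delta)^\top]$. By (1.1), $v_T$ is a time average of the same kind plus $\sqrt{2\sigma}\,T^{-1}\int_0^TU'(Z_t)\,\mathrm dW_t$. The bracket of this integral grows at most linearly, so the last term vanishes by the strong law for martingales. Hence $v_T$ has a deterministic limit $v$.

Since $KM_T\theta=A\langle U'(Z)V_0'(X)\rangle$, Lemma 2.3 and (3.3), applied to each component of $U'(Z)$, give

$$
\|v_T+KM_T\theta\|_1\le C\big(T^{-1/2}+\varepsilon+\varepsilon\Delta^{-1/2}\big).
$$

Fatou's lemma yields (3.5), and (3.6) follows.

Finally, by (3.3) and the lower bound on the density of $\mu^\varepsilon$, every unit vector $\xi\in\mathbb R^d$ satisfies

$$
\xi^\top M\xi\ge c\int_{\mathbb R}\big(\xi\cdot U'(x)\big)^2e^{-\alpha V_0(x)/\sigma}\,\mathrm dx-C\Delta^{1/2}.
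$$

Under linear independence the integral has a positive minimum on the unit sphere, which proves the last claim. □

*Remark 3.* The result [5, Theorem 2.4] is (3.6) for $\Delta$ fixed or $\Delta=\varepsilon^\zeta$ with $\zeta\in(0,2)$, under the hypothesis that $M_T$ is invertible. That hypothesis forces the components of $U'$ to be linearly independent. Thus nothing more is needed for vanishing windows or for fixed $\Delta\le\Delta_0$. For larger fixed windows we need invertibility in the uniform form stated above.

## 4 Point estimates from discrete data

Suppose that only $x_n=X_{nh}$, $0\le n\le N$, is observed. As in [4], set $x_n=x_0$ for $n<0$ and $z_n=\delta^{-1}\sum_{j=0}^{\delta-1}x_{n-j}$ for an integer $\delta\ge1$. The counterparts of (1.4) are

$$
\widehat A_{N,\delta}=-\frac{\sum_{n=1}^NV_0'(z_{n-1})(z_n-z_{n-1})}{h\sum_{n=1}^NV_0'(z_{n-1})^2},\qquad
\widetilde A_{N,\delta}=-\frac{\sum_{n=1}^NV_0'(z_{n-1})(x_n-x_{n-1})}{h\sum_{n=1}^NV_0'(z_{n-1})^2}. \tag{4.1}
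$$

**Theorem 4.1.** *Under Assumption 1, let $\Delta=\delta h\to0$ and $T=Nh\to\infty$ as $\varepsilon\to0$. Then*

$$
\widehat A_{N,\delta}=O_{\mathbb P}\big(T^{-1}+\delta^{-1}\big),\qquad\widetilde A_{N,\delta}=A+O_{\mathbb P}\big(T^{-1/2}+\Delta^{1/2}+\varepsilon\Delta^{-1/2}\big). \tag{4.2}
$$

*Proof.* The step process $\bar Z_t=z_{\lfloor t/h\rfloor}$ is adapted. By (2.1) and Lemma 2.1,

$$
\|\bar Z_t\|_p\le C,\qquad\|\bar Z_t-X_t\|_p\le C\Delta^{1/2},\qquad\|z_n-z_{n-1}\|_p=\frac{\|x_n-x_{n-\delta}\|_p}\delta\le Ch\Delta^{-1/2}.
$$

Hence $\bar Z$ satisfies (3.3). The proof of (3.2) therefore applies with $\bar Z$ in place of $Z$. It gives the second claim and shows that $\langle V_0'(\bar Z)^2\rangle^{-1}=O_{\mathbb P}(1)$.

By Taylor's formula, the numerator of $\widehat A_{N,\delta}$ differs from $V_0(z_N)-V_0(z_0)$ by at most $CNh^2/\Delta=CT/\delta$ in $L^1$. Dividing by $T\langle V_0'(\bar Z)^2\rangle$ gives the first claim. □

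*Remark 4.* Take the scaling of [4, Theorem 4.1], namely $h=\varepsilon^\beta$, $\delta=\lfloor\varepsilon^{-\zeta}\rfloor$ and $N=\lfloor\varepsilon^{-\gamma}\rfloor$, with $\beta>1$ and $\zeta\in(\beta-1,\beta)$. For every $\gamma>\beta$ we obtain $\widehat A_{N,\delta}\to0$, so that statement fails as well, whereas $\widetilde A_{N,\delta}\to A$. For $\delta=1$, Theorem 4.1 gives consistency of the subsampling estimator of Pavliotis and Stuart [8] whenever $\varepsilon^2\ll h\ll1$ and $Nh\to\infty$.
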